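# Distributed optimization over private convex sets with nearly linear memory and polylogarithmic dependence on the accuracy

Claude

*Autonomous unpublished manuscript*

We consider $n$ agents that minimize a sum of convex costs over the intersection of private compact convex sets in $\mathbb R^m$. Each agent can project onto its own set and evaluate its own cost and proximal map. The subgradients grow at most linearly, with constant $L$. We give a randomized algorithm, run from the root of a spanning tree, that finds a point within $\varepsilon$ of every set whose cost exceeds the optimum by at most $\varepsilon$. The number of one-bit rounds is polynomial in $m$, $n$ and $B=\log(mnL/\varepsilon)$. The root stores $O((m+n)B\log B)$ bits, and every other agent stores $O(mB)$ bits. The sets need a common point, but no smoothness, algebraic structure or constraint qualification. In place of the matrix kept by a cutting-plane method, the root keeps a three-dimensional section of the current level set and a random seed. The degree of the polynomial is large, so this is a complexity result rather than a practical method.

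*Keywords:* distributed optimization, constrained optimization, quantized communication, convex feasibility, memory-constrained algorithms

*Classification:* 90C25, 90C60, 68W15

## 1. INTRODUCTION

ADMM, alternating projections and their distributed variants ask little of an agent. It stores a few vectors and calls its own projection or proximal map [3, 16]. When such an iteration converges linearly, a quantizer with shrinking range can preserve linear convergence with finitely many bits per round [15, 18].

Nonidentical constraint sets make fast convergence difficult. The linear rates known for projection methods depend on regularity constants of the intersection, which can be arbitrarily poor [3]. For agent-specific nonsmooth terms, Alghunaim et al. [2] rule out dimension-free linear rates. Liu, Dou, Fan and Cheng [11] therefore asked whether speed can be bought with a small loss of accuracy. Their quantized penalty ADMM avoids encoders and decoders in order to keep the agents light. It targets a penalized problem, however, and its guaranteed rate deteriorates polynomially as the penalty error decreases.

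Cutting-plane methods lose no accuracy. Their cost is polynomial in $m$ and $\log(1/\varepsilon)$, but they store at least of order $m^2$ numbers [4, 8]. Woodworth and Srebro [21] asked whether nearly linear memory suffices for a polynomial number of subgradient queries. The recursive method of Blanchard, Zhang and Jaillet [6] divides the memory by $p$ at a cost exponential in $p$. Polynomial lower bounds appear in [13, 14].

For feasibility with a separation oracle, small memory is much more expensive. Blanchard [5] showed that, for $m^{-1/2}\ge\varepsilon\ge e^{-m^{o(1)}}$ and $0\le\delta\le1/4$, a randomized algorithm with fewer than $m^{1+\delta}$ bits needs $m^{-2\delta}\varepsilon^{-2(1-4\delta)+o(1)}$ queries; see also [22]. This suggests that light agents must either give up accuracy or pay a power of $1/\varepsilon$.

We show that agents with projections need to do neither. Our contributions are as follows.

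1) Consider $k$ closed convex sets in $\mathbb R^d$ with a common point, one of them contained in the unit ball. A randomized algorithm finds a point within $\varepsilon$ of all of them with $\mathrm{poly}(k,d,B)$ individual projections and $O(dB\log B)$ bits, where $B=\log(kd/\varepsilon)$ (Theorem 3.3). To our knowledge, no polynomial bound with subquadratic memory was known, even for two sets.

2) We extend this to distributed optimization with proximal access to the costs and one-bit links (Theorem 3.4). For the smooth strongly convex costs of [11], gradients can replace proximal maps (Theorem 3.5).

3) We construct, for a smooth convex function with linear growth, a three-dimensional affine section on which the averaged Hessian is well conditioned in all directions (Theorem 3.1). We then show that projections recover a rounding ellipsoid from this section (Theorem 3.2).

The algorithm uses projections of distant points and proximal maps with large step sizes. It does not settle the question of [21] for a subgradient oracle alone.

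Several ingredients are borrowed. Rounding successive convex sets by sampling follows [4]. Our sampler is the projected Langevin iteration of [7], run with geometrically decreasing steps and analyzed by a Cramér–Rao argument. Blanchard [5, Section 3.1] observed that a low-dimensional subspace can expose all facets of a cube, a special case of the phenomenon in Theorem 3.1. Small-space computation uses Nisan's generator [17], the rounding device of Saks and Zhou [20], and modular linear algebra (compare [12]).

Section 2 fixes the model. Section 3 presents the algorithm and the theorems. Section 4 gives an example, Section 5 concludes, and Section 6 contains the proofs.

## 2. PRELIMINARIES

### 2.1. Graph theory

The agents form a connected undirected graph with a given rooted spanning tree. Each agent knows its index, its parent and its children. In one round, a link carries one bit.

### 2.2. Notation

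We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the entrywise $\ell_1$ norm, and $\|\cdot\|_F$ for the Frobenius norm. The unit ball is $\mathbb B$, and $\Pi_C$ is the Euclidean projection onto $C$. A pair $(c,T)$ is an *$R$-rounding* of a convex set $\Omega$ if
$$c+T\mathbb B\subset\Omega\subset c+RT\mathbb B .$$

A *section* is a tuple $z=(y,G)=(y,g_1,g_2,g_3)\in\mathbb R^{4d}$, and we put $z(u)=y+\sum_{l=1}^3u_lg_l$. Integrals in $u$ are over $[0,1]^3$.

### 2.3. Problem formulation

The agents solve
$$f^*=\min\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x):\ x\in K_1\cap\dots\cap K_n\Big\}. \tag{1}$$

**Assumption 1.** The sets $K_i\subset\mathbb B\subset\mathbb R^m$ are closed and convex, and have a common point. Each $f_i:\mathbb R^m\to\mathbb R$ is convex, with $f_i(0)=0$. Its subgradients at $x$ have norm at most $L(1+|x|)$, for a known $L\ge1$.

The unit radius and the condition $f_i(0)=0$ are normalizations. Let $0<\varepsilon<1/4$ and $B=\lceil\log_2(mnL/\varepsilon)\rceil$.

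**Assumption 2.** Agent $i$ has deterministic routines for $\Pi_{K_i}(x)$, $f_i(x)$ and
$$\operatorname{prox}_{sf_i}(x)=\operatorname*{argmin}_{x'}\big\{sf_i(x')+\tfrac12|x'-x|^2\big\}.$$
They accept inputs $x$ and $s>0$ with $O(B)$-bit entries. Their error is at most $2^{-aB}$, for a sufficiently large absolute constant $a$.

Memory bounds include all working storage and all stored random bits. They exclude the description of the tree and the internal storage of these routines.

### 2.4. Quantizer design

All numbers are stored and transmitted in one fixed-point format with $O(B)$ bits. This is a static uniform quantizer, with no range or midpoint to synchronize. A run that overflows or exceeds its time bound is aborted and counted as a failure.

An error is *negligible* if it can be made smaller than $2^{-aB}$, for any prescribed constant $a$, by increasing the word length by a constant factor. Uniform, Laplace and Gaussian variables are generated from $O(B)$ random bits. They can be coupled to the ideal variables with negligible error, outside an event of negligible probability.

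## 3. ALGORITHM DESIGN AND CONVERGENCE ANALYSIS

### 3.1. Algorithm design

We will reduce (1) to the penalty problem
$$F^*=\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\max_{1\le i\le k}\operatorname{dist}(x,C_i). \tag{2}$$
Here each $C_i$ is closed and convex and meets $\mathbb B$, and $C_1\subset\mathbb B$. The projections $\Pi_{C_i}$ are available as in Assumption 2.

When discussing (2), we put
$$B=\lceil\log_2(kd/\varepsilon)\rceil,\qquad Q=(kdB)^3,\qquad \nu=Q^{-9}.$$
By decreasing $\varepsilon$, we may assume that $B$ exceeds a large absolute constant. The notation $A\lesssim A'$ means $A\le Q^CA'$ for an absolute constant $C$. Further parameters are fixed one after another as negative powers of $Q$, and $C$ never depends on a parameter that has not yet been fixed.

A procedure is *light* if it uses $Q^{O(1)}$ projections and bit operations, and $O(dB\log B)$ bits of memory. A matrix with $O(B)$-bit entries is *implicit* if a light procedure returns any requested entry, always with the same value.

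**Lemma 3.1.** The product of two implicit matrices is implicit. If an implicit positive definite matrix has its spectrum in $[2^{-O(B)},2^{O(B)}]$, then its inverse and its Cholesky factor are implicit up to negligible error.

*Proof.* Products are immediate. Entries of the inverse and of the Cholesky factor are obtained from at most three minors by a division and a square root. It therefore suffices to compute the determinant of an implicit integer matrix $M$ of order at most $d$.

Modulo a prime $q>d$, the traces of $M,\dots,M^d$ can be computed by repeated matrix–vector products, storing $O(d)$ residues. Newton's identities then give $\det M$ modulo $q$. The determinant has $O(dB)$ bits, so incremental Chinese remaindering over $O(dB)$ primes of $O(B)$ bits recovers it. □

**Level sets and their polars.** The algorithm follows the sets
$$\Omega_\ell=\{F\le\ell\}=\bigcap_i(C_i+\ell\mathbb B),\qquad F^*+\varepsilon/2\le\ell\le2 .$$
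Each contains a ball of radius $\varepsilon/2$ and lies in $3\mathbb B$. Hence the matrix of any $Q^{O(1)}$-rounding has its singular values in $[2^{-O(B)},3]$.

Let $c$ be the center of such a rounding. Let $\gamma_i$ be the gauge of $C_i+\ell\mathbb B-c$, and let $P_i$ be the polar of that set. Then
$$\gamma_i(x)=\max_{p\in P_i}p\cdot x,\qquad 0\in P_i\subset2^{O(B)}\mathbb B .$$

**Lemma 3.2.** A light procedure computes $\Pi_{P_i}$ with negligible error.

*Proof.* Write $K=C_i+\ell\mathbb B-c$. One call to $\Pi_{C_i}$ gives $\Pi_K$, and $\Pi_{sK}(a)=s\Pi_K(a/s)$. Moreau's identity gives $\Pi_{P_i}(a)=a-\operatorname{prox}_{\gamma_i}(a)$. Moreover,
$$\min_x\big\{\gamma_i(x)+\tfrac12|x-a|^2\big\}=\inf_{s>0}\big\{s+\tfrac12\operatorname{dist}(a,sK)^2\big\}.$$
The expression on the right is convex in $s$. Restricting $s$ to $[\eta,1+|a|^2]$ raises its infimum by at most $\eta$. Ternary search therefore finds, in $O(B)$ steps, an $s$ with negligible excess value. By strong convexity of the left side, $\Pi_{sK}(a)$ is negligibly far from $\operatorname{prox}_{\gamma_i}(a)$. □

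The function $x\mapsto\max_{p\in P_i}\{p\cdot x-|p|^2/(2h)\}$ has the $h$-Lipschitz gradient $\Pi_{P_i}(hx)$. Take a large $h=2^{O(B)}$ and convolve this function with a smooth kernel of sufficiently small support. We obtain a convex function $\varphi_i$ with bounded derivatives of all positive orders. It differs negligibly from $\gamma_i$. Its gradient lies in $P_i$, is $2^{O(B)}$-Lipschitz, and is computable with negligible error.

**The sampler.** Let $(c,U)$ be a rounding of $\Omega_\ell$, and let $z$ be a section in the coordinates $x=c+Uy$. We store its four vectors in the original coordinates, as $Uz$.

Choose $i\in\{1,\dots,k\}$ and $u\in[0,1]^3$ uniformly, and put $X=Uz(u)$. With independent standard Gaussian vectors $\xi_j$, run
$$p_0=0,\qquad p_j=\Pi_{P_i}\big(p_{j-1}+h_jX+\tau\sqrt{h_j}\,\xi_j\big),\quad j=1,\dots,J. \tag{3}$$
Here $\tau$ is a fixed negative power of $Q$, and
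$$h_{j+1}=h_j/2,\qquad h_1\ge\tau^{-2}\max_i\max_{p\in P_i}|p|^2,\qquad h_J\le\nu/36 .$$
These conditions can be met with $J=O(B)$. The output is $p_j$ for a uniformly random $j\in\{1,\dots,J\}$.

Let $\widehat N$ be the average of $pp^{\mathsf T}$ over $Q^{O(1)}$ outputs, all generated from one stored seed as described in Appendix 6.2. Recomputing $\widehat N$ requires only $\ell$, $c$, $Uz$ and the seed. It does not require $U$, and this is why the stages below do not nest.

---

**Algorithm 1.** Level-set method with a stored section

**Initialization:** Set $\ell=2$, $c=0$ and $T=I$.

**Update flows:** Repeat the following stage.

1. Using $(c,T)$, find $\hat x$ and $\hat F$ with $F(\hat x)\le\hat F\le F^*+(\ell-F^*)/3$. If $\ell-\hat F\le\varepsilon$, return $\hat x$.
2. Set $\ell^+=(\ell+\hat F)/2$.
3. Using $(c,T)$ and $\hat x$, obtain a $20kd$-rounding $(c^+,U)$ of $\Omega_{\ell^+}$. The entries of $U$ are recomputed when needed.
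4. Form the functions $\varphi_i$ for $(\ell^+,c^+)$. Compute the section $z$ of Theorem 3.1 for $\varphi(y)=\frac1k\sum_i\varphi_i(Uy)$, and store $Uz$.
5. Draw a seed. Define $T^+$ implicitly from $\widehat N$, as in Theorem 3.2.
6. Erase everything except $(\ell^+,c^+,Uz,\text{seed})$, and continue with $(\ell^+,c^+,T^+)$.

---

Steps 1 and 3 are specified in Appendix 6.3.

### 3.2. Convergence analysis

#### 3.2.1. The stored section

For a smooth convex function $\varphi$, put
$$H(z)=\int\nabla^2\varphi(z(u))\,du .$$
This is the full $d\times d$ Hessian, averaged over a set of dimension three.

**Theorem 3.1.** Let $\varphi:\mathbb R^d\to\mathbb R$ be convex, with bounded derivatives of all positive orders, and suppose that
$$|\nabla\varphi|\le1,\qquad \varphi(y)\ge\varphi(0)+|y|/Q-1 .$$
Suppose also that $\nabla\varphi$ is $2^{O(B)}$-Lipschitz and that a light procedure evaluates it with negligible error.

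There are a fixed negative power $\sigma$ of $Q$ and a light randomized procedure with output $z^\circ\in\mathbb R^{4d}$ such that the following holds. If $\zeta$ is an independent standard Gaussian vector and $z=z^\circ+\sigma\zeta$, then $H(z)\succeq\nu I$ with probability $1-O(1/Q)$.

*Proof.* See Appendix 6.1. □

**Theorem 3.2.** Let $F^*+\varepsilon/2\le\ell\le2$, and let $(c,U)$ be a $20kd$-rounding of $\Omega_\ell$. Let $z$ be the section produced by Theorem 3.1 for $\varphi(y)=\frac1k\sum_i\varphi_i(Uy)$.

For a suitable $\tau$ and a seed of $O(dB\log B)$ bits, the matrix $\widehat N$ is implicit. With probability $1-O(1/Q)$,
$$Q^{-C_0}I\preceq U^{\mathsf T}\widehat NU\preceq2I . \tag{4}$$
In that event, the Cholesky factor $T$ of $\frac14Q^{-C_0}\widehat N^{-1}$ gives a $Q^{C_1}$-rounding $(c,T)$ of $\Omega_\ell$. The exponents $C_0$ and $C_1$ are absolute constants.

*Proof.* See Appendix 6.2. □

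#### 3.2.2. General convex objective functions

**Theorem 3.3.** For problem (2), a randomized algorithm returns $x$ with $F(x)\le F^*+\varepsilon$ with probability at least $1-\varepsilon$. It uses $(kdB)^{O(1)}$ projections and bit operations, and $O(dB\log B)$ bits of memory. In particular, if the sets have a common point, then $x$ is within $\varepsilon$ of each of them.

*Proof.* See Appendix 6.3. □

**Theorem 3.4.** Let Assumptions 1 and 2 hold, and let $B=\lceil\log_2(mnL/\varepsilon)\rceil$. A randomized protocol with $(mnB)^{O(1)}$ one-bit rounds, oracle calls and bit operations delivers the same point $x$ to all agents. With probability at least $1-\varepsilon$,
$$f(x)\le f^*+\varepsilon,\qquad \max_i\operatorname{dist}(x,K_i)\le\varepsilon .$$
The root uses $O((m+n)B\log B)$ bits. Every other agent uses $O(mB)$ bits and keeps no numerical state between requests.

*Proof.* See Appendix 6.4. □

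**Remark 1.** If all the $K_i$ equal one unknown singleton, holding the answer already takes $\Omega(m\log(1/\varepsilon))$ bits, by a packing argument as in [21]. For $n\le m$ and $\varepsilon\le1/(mnL)$, the memory bound is therefore optimal up to the factor $\log B$.

#### 3.2.3. Strongly convex objective functions

**Theorem 3.5.** Let Assumption 1 hold. Suppose that each $f_i$ is $\mu_f$-strongly convex with $L_f$-Lipschitz gradient, where $\mu_f$ and $L_f\le L$ are known.

(a) Theorem 3.4 holds with gradients in place of proximal maps, and with $B$ increased by $\lceil\log_2(L_f/\mu_f)\rceil$. Each proximal call is replaced by $O(BL_f/\mu_f)$ local gradient steps.

(b) Suppose in addition that $\bigcap_iK_i$ contains a ball of known radius $\rho$, whose center may be unknown. Then the protocol achieves $|x-x^*|\le\varepsilon$ with probability at least $1-\varepsilon$, where $x^*$ solves (1). The same bounds hold with $B=O(\log(mnL/(\mu_f\rho\varepsilon)))$.

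*Proof.* See Appendix 6.5. □

## 4. AN EXAMPLE

The following computation shows the loss of accuracy that Theorem 3.4 removes. Let $K_1$ and $K_2$ be the balls of radius $1/2$ centered at $\pm e_2/2$ in $\mathbb R^m$, with $m\ge2$. Let $f_1=f_2=\frac12|x-e_1|^2-\frac12$. The only feasible point is $0$.

The penalized problem of [11], with all weights $1/2$ and penalty parameter $\epsilon$, has the solution $ae_1\pm be_2$. Here $(a,b)$ minimizes $(1-a)^2+b^2+b^2/\epsilon$ subject to $a^2\le b-b^2$. Thus $a\sim(\epsilon/2)^{1/3}$, and an error $\delta$ requires $\epsilon=O(\delta^3)$.

The contraction factor in [11, Theorem 3.4] is at least $1-\min\{1/\alpha,\alpha\epsilon/2\}\ge1-\sqrt{\epsilon/2}$, for every ADMM parameter $\alpha$. That guarantee therefore needs at least of order $\delta^{-3/2}$ iterations.

A point within $\varepsilon$ of both balls satisfies $|x|^2\le\varepsilon+\varepsilon^2$. Theorem 3.4 thus reaches error $\delta$ in $\mathrm{poly}(m,\log(1/\delta))$ rounds, with nearly linear memory.

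## 5. CONCLUSION

With individual projections and proximal maps, private convex constraints can be handled in nearly linear memory and in time polynomial in the dimension, the number of agents and $\log(1/\varepsilon)$. The algorithm is randomized and uses a root, and we have not optimized the exponents. Three questions remain: derandomization, a bound linear in $\log(1/\varepsilon)$, and the same result for a subgradient oracle alone.

## 6. APPENDIX

### 6.1. Proof of Theorem 3.1

Put $s=Q^{-4}$. Let $r\le1/(4\sqrt d)$ be a parameter, to be fixed in Step 5, and let $\chi$ be uniform on $[-1,1]^{4d}$. Define
$$\psi_u(x)=\mathbb E_\chi\,\varphi(x+r\chi(u)),\qquad \Phi(z)=\int\psi_u(z(u))\,du+\tfrac\nu2|y|^2,$$
$$H_u=\nabla^2\psi_u(z(u)),\qquad \bar H=\int H_u\,du=\mathbb E_\chi H(z+r\chi),\qquad S=\nabla_y^2\Phi=\bar H+\nu I .$$

Draw $(\theta,G)\in\mathbb R^d\times\mathbb R^{3d}$ with density $c_*\exp(-|\theta|_1/s-|G|_1)$. Let $y$ minimize $\Phi(y,G)-\theta\cdot y$. In this proof, $z$ denotes the resulting section $(y,G)$. Since $\theta=\nabla_y\Phi(z)$, we have $\partial y/\partial\theta=S^{-1}$. The density of $z$ is therefore $\omega_0\det S$, where
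$$\omega_0(z)=c_*\exp\big(-|\nabla_y\Phi(z)|_1/s-|G|_1\big).$$

**Step 1: a lower bound on $S$.** Comparing the minimizer with $y=0$ gives
$$|y|/Q-3-2|G|_1+\tfrac\nu2|y|^2\le|\theta||y| .$$
Hence
$$\frac{|y|}{2Q}\le3+2|G|_1+\frac1{2\nu}\Big(|\theta|-\frac1{2Q}\Big)_+^2 .$$
Because $\mathbb Ee^{|\theta|_1/(2s)}=2^d$, the last term has expectation at most $1$. Thus $\mathbb E|y|\le20Q^2$. Integration by parts in $\theta$ gives
$$\mathbb E\operatorname{tr}S^{-1}=\mathbb E\operatorname{div}_\theta y\le(\sqrt d/s)\,\mathbb E|y|\le20Q^7 .$$
By Markov's inequality, $S\succeq3\nu I$ with probability $1-O(1/Q)$. In that event,
$$\bar H\succeq2\nu I. \tag{5}$$
We must show that a similar bound holds for $H(z+r\chi)$ itself, and not only for its mean.

**Step 2: an integration-by-parts identity.** For an affine function $b(u)=b_0+\sum_lb_lu_l$, put $\nabla_b=b_0\nabla_y+\sum_lb_l\nabla_{g_l}$, with components $\partial_{b,j}$. On a function of $z(u)$, this operator acts as $b(u)\nabla$.

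The tensor $\partial_{b,j}S_{pq}=\int b(u)\,\partial_{jpq}\psi_u\,du$ is symmetric in $j,p,q$. As in the classical Piola identity, it follows that
$$\sum_j\partial_{b,j}\big(\det S\,(S^{-1})_{ij}\big)=\det S\sum_{j,p,q}\big((S^{-1})_{ij}(S^{-1})_{pq}-(S^{-1})_{ip}(S^{-1})_{qj}\big)\,\partial_{b,j}S_{pq}=0. \tag{6}$$

Consider a family of smooth gradient fields indexed by $u$, uniformly bounded together with their derivatives. Let $v_u$ and $D_u$ be the value and the symmetric Jacobian of the $u$-th field at $z(u)$, and put $D=\int D_u\,du$.

For $u\ne u'$, choose $b(\cdot)=a\cdot(\cdot-u')$ with $a=(u-u')/|u-u'|$. Then $b(u')=0$ and $b(u)=|u-u'|$, so
$$\partial_{b,j}(D_{u'}v_u)_i=|u-u'|\,(D_{u'}D_u)_{ij}.$$
Let $\omega$ be a Lipschitz function that decays exponentially together with its gradient. Multiply the last identity by $\omega\det S\,(S^{-1})_{ij}$, sum over $i$ and $j$, and integrate by parts using (6). Dividing by $|u-u'|$ and integrating in $u$ and $u'$ gives
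$$\int\omega\det S\,\operatorname{tr}(DS^{-1}D)\,dz=-\iint\frac{du\,du'}{|u-u'|}\int\det S\;v_u^{\mathsf T}D_{u'}S^{-1}\nabla_b\omega\,dz. \tag{7}$$
In dimension three, the integrals of $|u-u'|^{-1}$ and $|u-u'|^{-2}$ with respect to $u$ are bounded uniformly in $u'$.

**Step 3: an upper bound on $S$ that is independent of $r$.** Put $A_l=S^{-1}\int u_lH_u\,du$. At fixed $\theta$, we have $\partial y/\partial g_l=-A_l$.

The vector $\int u_l\nabla\psi_u(z(u))\,du$ has norm at most $1$. Its divergence in $g_l$, at fixed $\theta$, is
$$\operatorname{tr}\int u_lH_u(u_lI-A_l)\,du=\int\|H_u^{1/2}(u_lI-A_l)\|_F^2\,du+\nu\|A_l\|_F^2 .$$
Integration by parts in $g_l$ therefore gives the first of the bounds
$$\mathbb E\int\|H_u^{1/2}(u_lI-A_l)\|_F^2\,du\le\sqrt d,\qquad \int\|H_u^{1/2}S^{-1}\|_F^2\,du\le d/\nu . \tag{8}$$
The second follows from $\bar H\preceq S$ and $S\succeq\nu I$.

Apply (7) to the fields $\nabla\psi_u$, with $\omega=\omega_0$. Direct differentiation gives
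$$S^{-1}\nabla_b\log\omega_0=-\sum_la_l\Big(\tfrac1s(A_l-u_l'I)\operatorname{sgn}\theta+S^{-1}\operatorname{sgn}g_l\Big).$$
Also $|H_{u'}^{1/2}v_u|\le(\operatorname{tr}H_{u'})^{1/2}$. By Cauchy–Schwarz and (8),
$$\mathbb E\operatorname{tr}\bar H-\nu d\le\mathbb E\operatorname{tr}(\bar HS^{-1}\bar H)\lesssim(\mathbb E\operatorname{tr}\bar H)^{1/2}.$$
These expectations are finite, since $\nabla^2\varphi$ is bounded. Consequently, uniformly in $r$,
$$\mathbb E\operatorname{tr}S\lesssim1. \tag{9}$$

**Step 4: the gradient varies little near most of the section.** Define
$$\operatorname{Osc}(t)=\int\operatorname{diam}\nabla\varphi\big(z(u)+t\mathbb B\big)\,du .$$
Fix $x$, and consider the nonnegative convex function $q(w)=\varphi(x+w)-\varphi(x)-\nabla\varphi(x)\cdot w$. Put $t'=2\sqrt d\,t$, so that $2t\mathbb B$ lies in the convex hull of the points $\pm t'e_j$. For $|w|\le t$, convexity gives
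$$t|\nabla q(w)|\le\max_{2t\mathbb B}q\le\max_{j,\pm}q(\pm t'e_j)\le t'^2\sum_j\int_{-1}^1\partial_{jj}\varphi(x+\lambda t'e_j)\,d\lambda .$$
Therefore
$$\operatorname{Osc}(t)\lesssim t\,\operatorname{tr}S\,\sum_j\int_{-1}^1\operatorname{tr}\big(S^{-1}H(y+\lambda t'e_j,G)\big)\,d\lambda .$$
For every fixed $w$,
$$\mathbb E\operatorname{tr}\big(S^{-1}H(y+w,G)\big)=\mathbb E\operatorname{div}_\theta\int\nabla\varphi(z(u)+w)\,du\le\sqrt d/s .$$
Together with (9) and Cauchy–Schwarz, this proves
$$\mathbb E\operatorname{Osc}(t)^{1/2}\lesssim t^{1/2}. \tag{10}$$

**Step 5: removing the expectation over $\chi$.** We replace $\omega_0$ by a weight that varies more slowly. For $4\sqrt d\,r\le R\le1$, put
$$\Theta_j(z)=\max_\pm\frac{\Phi(y\pm Re_j,G)-\Phi(y,G)}R,\qquad \omega=c_*\exp\Big(-\frac1s\sum_j\Theta_j-|G|_1\Big).$$
By convexity and the mean value theorem,
$$0\le\Theta_j-|\theta_j|\le\operatorname{Osc}(2R)+\nu R .$$
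Each $\Theta_j$ is $O(1/R)$-Lipschitz. Thus $\omega\le\omega_0$ and $|\nabla\omega|\lesssim\omega_0/R$.

By (10), we can fix $R$ as a negative power of $Q$ so that $\omega\ge\omega_0/2$ with probability $1-1/Q$, for all admissible $r$.

For fixed $\chi$, apply (7) with this $\omega$ to the fields $\nabla\varphi(\cdot+r\chi(u))-\nabla\psi_u$. Then $D=H(z+r\chi)-\bar H$. Since $|v_u|\le2$, Cauchy–Schwarz gives, uniformly in $\chi$ and $u'$,
$$\int\frac{|v_u|}{|u-u'|}\,du\lesssim\min\{1,\operatorname{Osc}(4\sqrt d\,r)\}^{1/2}\le\operatorname{Osc}(4\sqrt d\,r)^{1/4}.$$
The matrix $D_{u'}$ is a difference of two positive semidefinite matrices, each with $\chi$-mean $H_{u'}$. Factoring each through its square root and using (8), we obtain
$$\mathbb E_\chi\int\|D_{u'}S^{-1}\|_F\,du'\le2(\operatorname{tr}\bar H)^{1/2}(d/\nu)^{1/2}.$$
Now (7), (9) and (10) give
$$\mathbb E\Big[\frac\omega{\omega_0}\operatorname{tr}(DS^{-1}D)\Big]\lesssim r^{1/4}.$$

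We have $\|D\|_F^2\le\operatorname{tr}S\cdot\operatorname{tr}(DS^{-1}D)$. By (9) and Markov's inequality, we can fix $r$ as a negative power of $Q$ so that $\|D\|_F\le\nu$ with probability $1-O(1/Q)$. With (5), this yields
$$\mathbb P\big(H(z+r\chi)\succeq\nu I\big)\ge1-O(1/Q). \tag{11}$$

**Step 6: computation.** Put $\sigma=r/Q^3$. With probability $1-O(1/Q)$, we have $|\theta|\le1$ and $|G|_1\le Q^2$.

Sampling $u$ and $\chi$ gives an unbiased stochastic gradient of the $\nu$-strongly convex function $\Phi(\cdot,G)-\theta\cdot(\cdot)$. Run stochastic gradient descent from $0$ with steps $1/(\nu t)$. The iterates stay in $(2/\nu)\mathbb B$, so the stochastic gradients have norm at most $4$. The mean squared distance to $y$ after $t$ steps is then $O(1/(\nu^2t))$ [19, Lemma 1], and negligible gradient errors add a negligible term.

Hence a light procedure finds a section $\tilde z$ with $|\tilde z-z|\le\sigma$, with probability $1-O(1/Q)$. Output $z^\circ=\tilde z+r\chi$, with a fresh $\chi$.

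Translating $r\chi$ by $w$ changes its law by at most $|w|_1/r$ in total variation. Apply this conditionally, with $w=\tilde z-z+\sigma\zeta$. The laws of $z^\circ+\sigma\zeta$ and $z+r\chi$ differ by $O(1/Q)$, and (11) completes the proof. □

### 6.2. Proof of Theorem 3.2

The rounding property gives $|U^{\mathsf T}p|\le1$ for $p\in P_i$, and $\max_i\gamma_i(Uy)\ge|y|/(20kd)$. Thus $\varphi$ satisfies the bounds required in Theorem 3.1.

Conditionally on $z^\circ$, the point $z(u)$ is Gaussian with covariance $\sigma^2(1+|u|^2)I$. Gaussian integration by parts gives, for every fixed $w$,
$$\mathbb E\operatorname{tr}\nabla^2\varphi(z(u)+w)\le\sqrt d/\sigma . \tag{12}$$

Let $m_{ij}(X)=\mathbb Ep_j$ for the chain (3). The successive arguments of $\Pi_{P_i}$ in (3) have Gaussian transition densities whose means are affine in $X$. Hence $m_{ij}$ is smooth with bounded derivatives. Define
$$\bar m_j(y)=\frac1k\sum_iU^{\mathsf T}m_{ij}(Uy),\qquad v_j=\bar m_j-\nabla\varphi .$$
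Note that $|v_j|\le2$.

**Step 1: the mean of the chain is close to the gradient.** Write $a_j=p_{j-1}+\tau\sqrt{h_j}\,\xi_j$. The point $p_j$ maximizes $p\cdot X-|p-a_j|^2/(2h_j)$ over $P_i$. Compare it with $p_{j-1}$ when $j>1$, and with a maximizer of $p\cdot X$ when $j=1$. This gives
$$p_j\cdot X\ge\gamma_i(X)-\tau^2\Big(1+\sum_{l\le j}|\xi_l|^2\Big).$$
Also $p_j\cdot X'\le\gamma_i(X')$ for every $X'$. Taking expectations and averaging over $i$, we get
$$\bar m_j(y)\cdot w\le\varphi(y+w)-\varphi(y)+3Jd\tau^2\qquad\text{for all }w .$$
With $w=\pm\tau e_l$, convexity yields
$$\tau|v_j(y)\cdot e_l|\le\varphi(y+\tau e_l)+\varphi(y-\tau e_l)-2\varphi(y)+3Jd\tau^2 .$$
By (12), it follows that
$$\sup_u\mathbb E|v_j(z(u))|\lesssim\tau . \tag{13}$$

**Step 2: the averaged Jacobians are also close.** For $u\ne u'$, let
$$b(\cdot)=\frac{(u-u')\cdot(\cdot-u')}{|u-u'|^2},\qquad b'=1-b .$$
The coefficient vectors of $b$ and $b'$ have norms $O(1/|u-u'|)$. The operator $\nabla_b$ of Appendix 6.1 moves $z(u)$ and fixes $z(u')$, while $\nabla_{b'}$ does the opposite. Thus
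$$\big\langle\nabla v_j(z(u)),\nabla v_j(z(u'))\big\rangle_F=\sum_l\partial_{b,l}\partial_{b',l}\big[v_j(z(u))\cdot v_j(z(u'))\big].$$

Integrate by parts twice in the Gaussian vector $\zeta$. By Cauchy–Schwarz, the bound $|v_j|\le2$ and (13), the expectation of this expression is $\lesssim\tau^{1/2}|u-u'|^{-2}$ in absolute value. Integrating in $u$ and $u'$ gives
$$\mathbb E\Big\|\int\nabla\bar m_j(z(u))\,du-H(z)\Big\|_F^2\lesssim\tau^{1/2}.$$

Fix $\tau$ as a sufficiently small negative power of $Q$. Combine the last bound with Theorem 3.1, (12) and Markov's inequality. With probability $1-O(1/Q)$, for all $j\le J$ and all unit vectors $e$,
$$\nu/2\le\alpha_j:=e^{\mathsf T}\Big(\int\nabla\bar m_j(z(u))\,du\Big)e\lesssim1. \tag{14}$$

**Step 3: sensitivity forces variance.** Fix a section satisfying (14) and a unit vector $e$. Put $w=Ue$, so that $|w|\le3$.

Regard $(a_1,\dots,a_J)$ as the random object and $X$ as a parameter. Then $p_j=\Pi_{P_i}(a_j+h_jX)$, and $a_{j+1}$ has the conditional law $\mathcal N(p_j,\tau^2h_{j+1}I)$.

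The projection is Lipschitz and $a_j$ has a density. Hence the derivative $\dot p_j$ of $p_j$ with respect to $X$ in the direction $w$, at fixed $a_j$, exists almost surely. Firm nonexpansiveness gives
$$|\dot p_j|^2\le h_j\,\dot p_j\cdot w,\qquad 0\le\dot p_j\cdot w\le h_j|w|^2. \tag{15}$$

Differentiating the joint density of the $a_j$ gives
$$\partial_wm_{ij}(X)=\mathbb E\dot p_j+\mathbb E[p_j\Xi],\qquad \Xi=\sum_{l=1}^{J-1}\frac{\dot p_l\cdot\xi_{l+1}}{\tau\sqrt{h_{l+1}}}. \tag{16}$$
Differentiation under the integral is valid because the Gaussian means are bounded and Lipschitz in $X$. The terms of $\Xi$ are martingale differences.

Let $\langle\cdot\rangle$ denote the expectation over $i$, $u$ and the $\xi_j$. Put
$$\delta_j=\langle\dot p_j\cdot w\rangle,\qquad \mathcal I=\langle\Xi^2\rangle,\qquad V=\sum_j\langle(p_j\cdot w)^2\rangle\le J .$$
From (15), (16) and $h_{j+1}=h_j/2$, we obtain
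$$|\alpha_j-\delta_j|\le\sqrt{V\mathcal I},\qquad \mathcal I\le\frac2{\tau^2}\sum_j\delta_j .$$
The upper bound in (14) now gives $\mathcal I\lesssim1+\sqrt{\mathcal I}$, and hence $\mathcal I\lesssim1$.

On the other hand, $\delta_J\le9h_J\le\nu/4$, while $\alpha_J\ge\nu/2$. So $V\mathcal I\ge\nu^2/16$, and therefore $V\ge Q^{-O(1)}$.

If $p$ is the output of the sampler, then $V=J\,\mathbb E(p\cdot Ue)^2$. Since $e$ was arbitrary,
$$Q^{-O(1)}I\preceq U^{\mathsf T}\,\mathbb E[pp^{\mathsf T}]\,U\preceq I. \tag{17}$$

**Step 4: a short seed.** Projections are nonexpansive and $h_1=2^{O(B)}$. Rounding $Uz$, $u$, the $\xi_j$ and the iterates therefore changes the matrix in (17) negligibly. Every rounded output satisfies $|U^{\mathsf T}p|^2\le2$.

We use Nisan's theorem [17] in the following form. Consider machines that read $J'\le2^b$ blocks of $b$ random bits once, in order, and keep $b$ bits of state between blocks. There is a generator with seed length $O(b\log J')$ that changes the acceptance probability of every such machine by at most $2^{-b}$. Each block is computable from the seed in polynomial time and $O(b)$ additional space.

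The rounded sampler, followed by any test of its output, is such a machine, with $b=O(dB)$ and $J'=J+1$. Hence a seed of $O(dB\log B)$ bits reproduces its output law up to negligible total variation.

Let $M$ be a power of two. View seeds as vectors over the field with $M$ elements, and store two independent uniform seeds $\beta_0$ and $\beta_1$. As $t$ ranges over the field, the $M$ seeds $\beta_0+t\beta_1$ are uniform and pairwise independent.

Let $\widehat N$ be the average of $pp^{\mathsf T}$ over the corresponding outputs. Then
$$\mathbb E\|U^{\mathsf T}(\widehat N-\mathbb E\widehat N)U\|_F^2\le4/M .$$
For a large enough $M=Q^{O(1)}$, Chebyshev's inequality and (17) give (4). Each entry of $\widehat N$ is recomputed by regenerating the outputs one at a time, so $\widehat N$ is implicit.

Finally, (4) places the singular values of $U^{-1}T$ in $[Q^{-C_0/2}/3,\,1/2]$. This proves the rounding claim, with room for the negligible error of Lemma 3.1. □

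### 6.3. Proof of Theorem 3.3

We maintain the following invariant: $\ell\le2$, the gap $\Delta=\ell-F^*$ is at least $\varepsilon/2$, and $(c,T)$ is a $Q^{C_1}$-rounding of $\Omega_\ell$ with $T$ implicit. It holds initially, because $F(0)\le1$ and $\mathbb B\subset\Omega_2\subset3\mathbb B$.

**Steps 1 and 2 of Algorithm 1.** We use the relaxation method [1] in the coordinates $x=c+Ty$. Let $x^*$ minimize $F$, and put $\Omega'=x^*+(\Omega_\ell-x^*)/8$. On $\Omega'$ we have $F\le F^*+\Delta/8$. In the new coordinates, $\Omega'$ contains a ball of radius $1/8$ about some $y^\circ$ with $|y^\circ|\le Q^{C_1}$.

Start from $y=0$. At the current point, choose the index $i$ with the largest computed distance, and update
$$q=T^{\mathsf T}(x-\Pi_{C_i}x),\qquad y\leftarrow y-\frac q{16|q|}.$$
We stop if all computed distances are below $\varepsilon/16$, since then $F(x)\le F^*+\Delta/4$.

Suppose $F(x)>F^*+\Delta/4$. By convexity of the distance, $(x-\Pi_{C_i}x)\cdot(x'-x)<0$ for all $x'\in\Omega'$, with a margin that absorbs rounding. Hence $q\cdot(y-y^\circ)\ge|q|/8$, and the update decreases $|y-y^\circ|^2$ by more than $1/100$.

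Within $100Q^{2C_1}$ steps we therefore meet a point with $F\le F^*+\Delta/4$. Keep the best point as $\hat x$, and let $\hat F$ be its value rounded up. This gives Step 1.

If $\ell-\hat F\le\varepsilon$, then $2\Delta/3\le\varepsilon$, and so $F(\hat x)\le F^*+\varepsilon/2$. Otherwise $\Delta>\varepsilon$, and the new gap lies in $[\Delta/2,2\Delta/3]$. In that case, with $c^\circ=(c+\hat x)/2$, convexity gives
$$c^\circ+\tfrac12T\mathbb B\subset\Omega_{\ell^+}\subset c^\circ+2Q^{C_1}T\mathbb B . \tag{18}$$

**Step 3 of Algorithm 1: estimating moments.** Work in the coordinates $x=c^\circ+Ty$, and form the $\gamma_i$ and $\varphi_i$ for $(\ell^+,c^\circ)$. Let $\gamma=\sum_i\gamma_i$ and $K=\{\gamma\le1\}$. Then $K\subset\Omega_{\ell^+}\subset kK$. By (18), $\gamma$ and $\sum_i\varphi_i$ are $2k$-Lipschitz, and $\gamma(y)\ge|y|/(2Q^{C_1})$.

A vector with density proportional to $e^{-\gamma}$ is the product of a uniform point of $K$ and an independent $\mathrm{Gamma}(d+1)$ variable. Its first and second moments are thus those of $K$, multiplied by $d+1$ and $(d+1)(d+2)$ respectively.

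Put $W(y)=\sum_i\varphi_i(y)+\lambda|y|^2/2$. The moments of $e^{-\gamma}$ up to order four are $\lesssim1$. Replacing $\gamma$ by $W$ therefore changes the first two moments by $\lesssim\lambda$, plus a negligible term.

We sample from $e^{-W}$ by the Langevin algorithm, using the standard coupling analysis (compare [10]). Let $Z_t$ be the stationary Langevin diffusion for $W$. Let $Y_t$ be its interpolated Euler scheme with step $h\le1$, started at $0$ and driven by the same Brownian motion. Put $E_t=Y_t-Y_{h\lfloor t/h\rfloor}$. Monotonicity of the gradient gives
$$\frac d{dt}|Y_t-Z_t|^2\le-\lambda|Y_t-Z_t|^2+8k|E_t|+\lambda|E_t|^2 .$$
The Euler recursion is a contraction by $1-h\lambda$, plus a bounded drift and the noise. Hence $\lambda^2\mathbb E|Y_t|^2\lesssim1$ and $\mathbb E|E_t|^2\lesssim h$. It follows that
$$\mathbb E|Y_t-Z_t|^2\lesssim e^{-\lambda t}+\sqrt h/\lambda .$$
Rounding errors act as a negligible additional drift.

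Choose $\lambda$, $h$ and $t$ as suitable powers of $Q$. Clip the samples to a ball of large polynomial radius, and keep a running average over $Q^{O(1)}$ independent runs. By Hoeffding's inequality, this light procedure estimates any entry of the centroid $\bar y$ or the covariance $\Sigma$ of $K$ to within $Q^{-8}$. It fails with probability at most $2^{-Q}$.

**Step 3 of Algorithm 1: forming $U$.** Put $\mathcal E=\Sigma^{1/2}\mathbb B$. By [9, Theorem 4.1],
$$\bar y+\mathcal E\subset K\subset\bar y+(d+1)\mathcal E . \tag{19}$$
Since $K\supset\mathbb B/(2k)$, we have $\Sigma\succeq Q^{-2}I$.

Repeated estimates of an entry must agree. Following [20], round them to a grid of spacing $Q^{-4}$ with one stored random offset. With probability $1-O(1/Q)$, no entry of $\Sigma$ is within $Q^{-7}$ of a rounding threshold. All of the $Q^{O(1)}$ estimates made in the stage then return entries of one fixed symmetric matrix $\widehat\Sigma$, except with probability $Q^{O(1)}2^{-Q}$. This matrix satisfies $0.9\Sigma\preceq\widehat\Sigma\preceq1.1\Sigma$.

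Estimate $\bar y$ once, and store the resulting point as $c^+$. Let $U$ be $T$ times half the Cholesky factor of $\widehat\Sigma$, evaluated by Lemma 3.1. In the present coordinates,
$$c^+-\bar y\in0.1\,\mathcal E,\qquad 0.4\,\mathcal E\subset U\mathbb B\subset0.6\,\mathcal E .$$
By (19), $c^++U\mathbb B\subset K\subset\Omega_{\ell^+}$. Since $0\in K$, we also have $\bar y\in(d+1)\mathcal E$, and hence $kK-c^+\subset7kd\,\mathcal E$. Thus $(c^+,U)$ is a $20kd$-rounding of $\Omega_{\ell^+}$.

**Steps 4–6 and the total cost.** Theorem 3.2 restores the invariant with probability $1-O(1/Q)$. The exponent $C_1$ does not grow, because the quality $20kd$ of $(c^+,U)$ does not depend on it.

The routine for $T^+$ calls neither $U$ nor $T$. Hence only a bounded number of light procedures are ever nested, and only two stored tuples coexist. Each stage is therefore light, with uniform constants.

The gap shrinks by a factor of at least $3/2$ in each stage. There are $O(B)$ stages, and all of them succeed with probability at least $1/2$. Repeat the algorithm $O(B)$ times and keep the point with the smallest computed value of $F$. The failure probability is then at most $\varepsilon$. □

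### 6.4. Proof of Theorem 3.4

Divide the costs by $4L$. They are then $1$-Lipschitz on $3\mathbb B$ and bounded by $1$ in absolute value on $\mathbb B$. For $\lambda\in[-1,1]$, consider the following $2n+2$ sets of pairs $(x,t)\in\mathbb R^m\times\mathbb R^n$:
$$\mathbb B\times[-1,1]^n,\qquad \Big\{\frac1n\sum_it_i\le\lambda\Big\},\qquad \{x\in K_i\},\qquad \{f_i(x)\le t_i\}\qquad(1\le i\le n).$$
After scaling by $(n+1)^{-1/2}$, they form an instance of (2).

**Projections.** The root projects onto the first two sets, and agent $i$ projects onto its own two. If $f_i(x)>t_i$, the projection of $(x,t_i)$ onto the epigraph is $(\operatorname{prox}_{sf_i}(x),\,t_i+s)$. Here $s\in[0,f_i(x)-t_i]$ is the zero of
$$s\mapsto f_i(\operatorname{prox}_{sf_i}(x))-t_i-s .$$
This function decreases with slope at most $-1$. Moreover, $s\mapsto\operatorname{prox}_{sf_i}(x)$ is Lipschitz, with constant at most the norm of a subgradient at $x$. So $O(B)$ bisection steps give the projection with negligible error.

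**Search over $\lambda$.** Put $\eta=2^{-aB}$ for a large constant $a$. Apply Theorem 3.3 with accuracy $\eta$ in the unscaled coordinates. Accept $\lambda$ if the computed distances from the returned point to all the sets are at most $3\eta/2$.

If $\lambda\ge f^*$, the sets have a common point, so $\lambda$ is accepted with probability at least $1-\eta$. Conversely, an accepted point is within $2\eta$ of all the sets. It therefore satisfies
$$\operatorname{dist}(x,K_i)\le2\eta,\qquad f_i(x)\le t_i+4\eta,\qquad f(x)\le\lambda+6\eta .$$

Bisect on $\lambda$, keeping the point of the last accepted value. With probability $1-O(B\eta)$, every rejected value is below $f^*$, and the final point has $f(x)\le f^*+7\eta$. Undoing the division by $4L$ gives the stated guarantee.

**Communication.** A request consists of an index and the pair $(x,t_i)$, so it has $O(mB)$ bits. The same holds for the reply. Forwarding the request down the tree and the reply back takes $O(nmB)$ one-bit rounds, and a buffer of $O(mB)$ bits at each agent. The root works in dimension $m+n$ and finally broadcasts $x$. □

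### 6.5. Proof of Theorem 3.5

(a) For every $s>0$, the function $sf_i+\frac12|\cdot-x|^2$ has condition number at most $L_f/\mu_f$. Gradient descent finds its minimizer with negligible error in $O(BL_f/\mu_f)$ steps, using $O(mB)$ bits.

(b) Run the protocol with accuracy $\eta\le1/4$, and let $x_0+\rho\mathbb B\subset\bigcap_iK_i$. As in [16], put
$$x'=\frac{\rho x+\eta x_0}{\rho+\eta}.$$
Write $x=x_i+w_i$ with $x_i\in K_i$ and $|w_i|\le\eta$. Then $x'$ is a convex combination of $x_i$ and $x_0+\rho w_i/\eta$, both of which lie in $K_i$. So $x'$ is feasible, and $|x'-x|\le3\eta/\rho$.

The function $f$ is $3L$-Lipschitz on $2\mathbb B$. Strong convexity and the optimality of $x^*$ give
$$\frac{\mu_f}2|x'-x^*|^2\le f(x')-f^*\le\frac{10L\eta}\rho .$$
The choice $\eta=\mu_f\rho\varepsilon^2/(80L)$ yields $|x-x^*|\le\varepsilon$. □
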